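\documentclass[final]{siamltex}
\usepackage{fullpage,amsfonts,amssymb,mathtools,algorithm,algorithmic}
\def\R{\mathbb{R}}
\def\Eb{\mathbb{E}}
\def\O{\mathcal{O}}
\def\la{\langle}
\def\ra{\rangle}
\def\bx{\bar{x}}
\newtheorem{remark}[theorem]{Remark}

\title{Short Inner Loops Can Make RapGrad Diverge\\ on Constrained Nonconvex Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RapGrad method of Lan and Yang minimizes an average of $m$ functions that are $L$-smooth and $\mu$-weakly convex. When $\kappa=L/\mu\ge m$, it spends $s=\Theta(\sqrt{m\kappa}\log\kappa)$ iterations on each proximal subproblem. Its authors found much smaller values of $s$ to be faster in experiments. We show that in the worst case $s$ can be reduced by at most a constant factor, provided that $m$ is large, $m^{1+\gamma}\le\kappa\le m^{2-\gamma}$ for a fixed $\gamma>0$, and the other parameters are as prescribed. For $C\sqrt{m\kappa}\le s\le c\sqrt{m\kappa}\log\kappa$ and any given horizon, we construct a constrained problem whose iterates move away from its unique stationary point exponentially fast in mean square. For all smaller $s$, the error guarantee deteriorates by at least a power of $m$. In this range of $\kappa$, therefore, no choice of $s$ removes the logarithmic factor from the complexity of RapGrad. In contrast, we prove that the factor is unnecessary for the batch version of the method and for quadratic components.

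\vspace{.1in}
\noindent{\bf Keywords:} nonconvex optimization, finite-sum optimization, proximal-point methods, warm start, divergence, lower bounds.
\end{abstract}

\vspace{.07in}
\noindent{\bf AMS subject classification:} 90C26, 90C06, 90C60, 68W20

\section{Introduction}
Proximal-point methods reduce a nonconvex problem to a sequence of convex ones, and their cost depends on how accurately each of these must be solved. We study this question for the finite-sum problem
\begin{equation}\label{prob}
f^*:=\min_{x\in X}\{f(x):=\tfrac1m\textstyle\sum_{i=1}^m f_i(x)\}.
\end{equation}
Here $X\subseteq\R^n$ is closed and convex and, for some $0<\mu\le L$,
\begin{equation}\label{ass}
\nabla f_i \text{ is $L$-Lipschitz and } f_i+\tfrac\mu2\|\cdot\|^2 \text{ is convex on } \R^n,\qquad i=1,\ldots,m.
\end{equation}
A standard example is least squares with a smoothed nonconvex penalty such as SCAD \cite{FL}. We write $\kappa=L/\mu$ and $D=f(\bx^0)-f^*$, where $\bx^0$ is the starting point.

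We first recall what is known for ill-conditioned problems, $\kappa\ge m$. Lan and Yang \cite{LY} introduced the randomized accelerated proximal gradient (RapGrad) method. It brings the expected squared stationarity residual below a small $\epsilon$ with $\O(\sqrt{mL\mu}\,\log(\kappa)D/\epsilon)$ gradient evaluations. Zhou and Gu \cite{ZG} proved the lower bound $\Omega(\sqrt{mL\mu}\,D/\epsilon)$ for linear-span methods. Further lower bounds appear in \cite{HXZ}, and the case $\mu=L$ was recently settled in \cite{PTJ}. RapGrad is thus within a factor $\log\kappa$ of the lower bound.

This factor comes from the inner loop. RapGrad applies $s=\Theta(\sqrt{m\kappa}\log\kappa)$ steps of the randomized primal-dual gradient method \cite{LZ} to each subproblem. It passes its table of points and gradients from one subproblem to the next, so that only one full gradient is ever computed. Lan and Yang \cite[Section 4.1]{LY} suspected that their value of $s$ is overly conservative. They reported faster convergence with $s/10$ and $s/20$, and proposed a tuned variant without a guarantee.

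There are reasons to expect such a guarantee. The inner method is warm started, and it contracts its own potential by a constant factor every $\O(\sqrt{m\kappa})$ steps. Moreover, the similar logarithmic factors of the convex Catalyst scheme \cite{LMH} were removed by Carmon et al.\ \cite{CJJS}, partly through warm starts. Oracle lower bounds cannot decide the matter, because other methods avoid the factor (see Subsection~\ref{sec:alg}). One needs an example aimed at the method itself, like those known for the heavy-ball method \cite{LRP,GTD} and multi-block ADMM \cite{CHYY}. We know of no earlier example of this kind for RapGrad.

We make three contributions. The first two assume that $m$ is large and that, for a fixed $\gamma\in(0,1/2]$,
\begin{equation}\label{range}
m^{1+\gamma}\le\kappa\le m^{2-\gamma}.
\end{equation}
All parameters of RapGrad other than $s$ keep their values from \cite{LY}.

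Firstly, we show that dividing the prescribed $s$ by a sufficiently large constant can make RapGrad diverge exponentially in mean square, over any horizon fixed in advance. Over horizons up to a power of $m$, this also happens with high probability. The instances depend on $s$ and on the horizon. Their feasible sets are products of intervals and $\ell_1$-balls, and each has a unique stationary point. The instability arises because the next proximal center is correlated with the sampling noise in the table. A random set of components loses sight of its convex terms, and the center moves along exactly the directions that those terms should protect.

Secondly, we treat all shorter inner loops as well. We conclude that, for every choice of $s$, long runs of RapGrad need $\Omega(\sqrt{mL\mu}\,\log(\kappa)D/\epsilon)$ gradient evaluations in the worst case. Under \eqref{range}, the bound of \cite{LY} is therefore tight for this method.

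Thirdly, we identify problems on which short inner loops are safe, for all $m$ and $\kappa$. A value $s=\O(m+\sqrt{m\kappa})$ suffices for the batch method and for quadratic components. For penalized least squares, $\log\kappa$ can be replaced by a quantity that depends only on the penalty. This is consistent with the experiments in \cite{LY}.

Section~\ref{sec:neg} contains the counterexamples, Section~\ref{sec:pos} the positive results, and Section~\ref{sec:end} some concluding remarks. Two technical lemmas are proved in the appendices.

\subsection{Notation and terminology}
Let $[m]=\{1,\ldots,m\}$ and $v_+=\max\{v,0\}$. We denote the projection onto $X$ by $\Pi_X$, the normal cone at $x$ by $N_X(x)$, and the distance from a point to a set by $d(\cdot,\cdot)$. The coordinate of a vector $u$ that corresponds to a variable $a$ is $u[a]$. Constants in $\O(\cdot)$ are absolute, and those in $\O_J(\cdot)$ may depend on $J$. The symbol $o(\cdot)$ refers to $m\to\infty$ with $\gamma$ and all named constants fixed. RapGrad is invariant under rescaling of the objective and the variables, so we take $\mu=1$ in all constructions and proofs.

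\section{Failure of short inner loops}\label{sec:neg}
We state the results in Subsection~\ref{sec:alg}, construct the instances in Subsection~\ref{sec:inst}, and analyze them in Subsection~\ref{sec:div}.

\subsection{The algorithm and main results}\label{sec:alg}
Define
\begin{equation}\label{par}
\sigma=\frac{2}{1+\sqrt{1+16(\kappa+2)/m}},\qquad h=\frac\sigma m,\qquad \alpha=1-h,\qquad \theta=sh .
\end{equation}
Then $(1-\sigma)/\sigma^2=4(\kappa+2)/m$ and $1/h=\Theta(m+\sqrt{m\kappa})$. Let $\phi_i=f_i+\mu\|\cdot\|^2$.

Algorithm~\ref{alg} is RapGrad with the parameters of \cite[Theorem 2.2]{LY} and a free value of $s$, written with a single step counter. In the notation of \cite{LY}, we have $\underline x_i=u_i$, $y_i=\nabla\phi_i(u_i)-2\mu\bx^{\ell-1}$, $\tau_t=1/\sigma-1$ and $\eta_t=\alpha/h$.

\begin{algorithm}[ht]
\caption{RapGrad with $s$ inner iterations}\label{alg}
\begin{algorithmic}
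\STATE Set $x^0=u_1^0=\cdots=u_m^0=\bx^0$. Throughout, $g^t=\frac1m\sum_{i}\nabla\phi_i(u_i^t)$.
\FOR{$\ell=1,\ldots,k$}
\FOR{$t=(\ell-1)s+1,\ldots,\ell s$}
\STATE Set $\tilde x^t=x^{t-1}$ if $t=(\ell-1)s+1$, and $\tilde x^t=x^{t-1}+\alpha(x^{t-1}-x^{t-2})$ otherwise.
\STATE Draw $i_t$ uniformly from $[m]$. Set $u_{i_t}^t=(1-\sigma)u_{i_t}^{t-1}+\sigma\tilde x^t$, and $u_i^t=u_i^{t-1}$ for $i\ne i_t$.
\STATE Set $x^t=\Pi_X\big[x^{t-1}+h(3\bx^{\ell-1}-x^{t-1}-g^{t-1}/\mu)-\sigma(g^t-g^{t-1})/\mu\big]$.
\ENDFOR
\STATE Set $\bx^\ell=x^{\ell s}$.
\ENDFOR
\RETURN $\bx^{\hat\ell}$, where $\hat\ell$ is uniform on $[k]$.
\end{algorithmic}
\end{algorithm}

We call the $\ell$-th inner loop a \emph{stage} and $\bx^{\ell-1}$ its \emph{center}. The stage approximates the minimizer $x_*^\ell$ of $f+\frac{3\mu}2\|\cdot-\bx^{\ell-1}\|^2$ over $X$. We say that step $t$ occurs at \emph{time} $th$, so that each stage lasts time $\theta$. The choice of $s$ in \cite{LY} corresponds to $\theta=3\log\kappa+\O(1)$.

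\begin{definition}
Following {\rm\cite{LY}}, a random $x\in X$ is a stochastic $(\epsilon,\delta)$-solution if some random $\hat x\in X$ satisfies $\Eb[d(\nabla f(\hat x),-N_X(\hat x))^2]\le\epsilon$ and $\Eb\|x-\hat x\|^2\le\delta$.
\end{definition}

Each of our instances has a minimizer $x^*$ such that
\begin{equation}\label{rsi}
\la\nabla f(x),x-x^*\ra\ge\tfrac\mu2\|x-x^*\|^2\qquad\forall x\in X .
\end{equation}
Then $d(\nabla f(x),-N_X(x))\ge\frac\mu2\|x-x^*\|$. Hence $x^*$ is the only stationary point, and every stochastic $(\epsilon,\delta)$-solution $x$ satisfies
\begin{equation}\label{dist}
\Eb\|x-x^*\|^2\le2\delta+8\epsilon/\mu^2 .
\end{equation}

Our main result shows that the iterates can move far away from $x^*$.

\begin{theorem}\label{main}
There are absolute constants $c_0>0$ and $\theta_1\ge3$, and for each $\gamma\in(0,1/2]$ constants $c\in(0,1]$ and $m_0$, with the following properties. Let $m\ge m_0$, let \eqref{range} hold, and let $s\ge1$.

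{\rm(a)} Suppose that $\theta_1\le\theta\le c\log m$. For every $k$ there is an instance of \eqref{prob}--\eqref{ass} that satisfies \eqref{rsi}, has $n\le(m+2)k$ and $D>0$, and yields
\begin{equation}\label{diverge}
\Eb\|\bx^\ell-x^*\|^2\ge c_0\,e^{c_0\ell-2\theta}D/\mu,\qquad\ell=1,\ldots,k .
\end{equation}
With probability at least $1-km^{-\gamma/2}$, all these inequalities also hold without the expectation.

{\rm(b)} Suppose that $\theta\le\theta_1$. There is an instance of \eqref{prob}--\eqref{ass} that satisfies \eqref{rsi}, has $n=m+2$ and $D>0$, and with probability at least $1-m^{-\gamma/2}$ yields
\[
\theta\textstyle\sum_{1\le\ell\le(\log m)/\theta}\|\bx^\ell-x^*\|^2\ge m^{c}D/\mu .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $m$ be large in terms of $\gamma$, and let \eqref{range} hold. Let $s$ and $k$ be any positive integers with $k\theta\ge\log^3m$. Suppose that RapGrad returns a stochastic $(\epsilon,\epsilon/\mu^2)$-solution on every instance of \eqref{prob}--\eqref{ass} with initial gap at most $D$. Then
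\[
ks\ge c'\sqrt{mL\mu}\,\log(\kappa)\,D/\epsilon ,
\]
where $c'>0$ depends only on $\gamma$.
\end{corollary}

The corollary applies in particular to the stricter choice $\delta=\epsilon/L^2$ used in \cite{LY}. It matches the leading term of the upper bound proved there.

The logarithm is not inherent in the problem class. For example, Katyusha \cite{AZ} halves the expected gap of a subproblem with $\O(m+\sqrt{m\kappa})$ evaluations. If it is used as the inner solver, then each stage lowers $\Eb f$ by at least $\frac\mu2\Eb\|x_*^\ell-\bx^{\ell-1}\|^2$. After $\O(\mu D/\epsilon)$ stages, a random center is a stochastic $(\epsilon,\epsilon/\mu^2)$-solution. That scheme recomputes full gradients instead of carrying a table.

\subsection{The instances}\label{sec:inst}
The idea is as follows. A brief pulse in a coordinate $a$ is seen only by the few components drawn while it lasts. Their stored points keep a trace of it, which we call a mark, and which fades exponentially. Component $i$ owns a coordinate $b_i$, and the objective is concave along $b_i$ unless a convex barrier in $f_i$ is felt.

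A mark has two effects. It hides the barrier, and it displaces $b_i$. The next center therefore lies in the directions whose barriers are hidden, and the subsequent stages amplify it. When the marks have faded enough, they set off a pulse twice as large in a new block of variables.

\emph{Parameters.} We use positive constants $\eta$, $G$, $J$, $\theta_1$ and $c_1$, chosen in this order. Here $\eta$ and $c_1$ are small, the others are large, and $J$ is an integer. Let $T=c_1\log m$, $\omega=\sqrt{3/2}$, $\Lambda=6/5$, and
\[
N=\lceil m^{\gamma/8}\rceil,\qquad H=N^{1/8},\qquad K=\frac1{\sigma\sqrt N},\qquad\Gamma=H^2K,\qquad\lambda=\frac{m}{40\sigma^2}.
\]
We take $c_1\le1$ so small, in terms of $\gamma$, that every factor $e^{\O(T)}$ below is $o(H)$. For large $m$, \eqref{range} and \eqref{par} give
\begin{equation}\label{sizes}
\sigma^{1/3}\le1/N,\qquad 1/\sigma\le3m^{(1-\gamma)/2},\qquad L\ge m/(5\sigma^2),\qquad\sigma\Gamma=N^{-1/4}.
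\end{equation}
For part (a) of Theorem~\ref{main} we assume $(J+1)\theta\le T$ and put
\[
T_j=((j-1)J+1)\theta,\qquad r_j=T_j-\frac\pi{2\omega},\qquad\Gamma_1=\frac K{2\omega}\Lambda^Je^{J\theta-\pi/(2\omega)} .
\]
Note that $\Gamma_1\le HK$ for large $m$. Block $j$ will fire near time $r_j$, shortly before the stage that ends at $T_j$ is completed. For part (b) there is only one block, and $r_1\ge1$ will be chosen in the proof.

\emph{Variables.} Block $j$ consists of $a$, $b=(b_2,\ldots,b_m)$, and two \emph{clocks} $y$ and $z$. We suppress the index $j$ and use primes for block $j+1$. The parameters of the block are
\[
S=2^j,\qquad Z=10^4S,\qquad\beta=\frac S{\sqrt N},\qquad w=120\sigma S,\qquad P=\frac{4S}{hN},\qquad y_0=\frac{\eta Z}4 .
\]
The set $X$ is defined by the constraints $a\in[0,S]$, $\|b\|_1\le\sqrt m\,S$ and $y,z\in[0,Z]$ in every block. We start at $\bx^0=0$.

\emph{Components.} For $p>0$ let $\rho_p(v)=\int_0^v\min\{p,v'_+\}\,dv'$. This function is convex, nonnegative and $1$-smooth. Each block contributes the following terms:
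\begin{align*}
\text{to every } f_i:\quad& Pa+\tfrac12(y^2+z^2)-\tfrac12\|b\|^2,\\
\text{to } f_1:\quad&\lambda\rho_w(y-a-y_0)+\lambda\rho_w(z-a-y_0-w)&&\text{(bumper)},\\
\text{to } f_i,\ i\ge2:\quad&\tfrac m4(b_i-Ka)^2&&\text{(recorder)}\\
&+\tfrac m2(b_i-\Gamma a)_+^2+\tfrac m2(-b_i-\Gamma a)_+^2&&\text{(barrier)}\\
&+m\rho_\beta\big(b_i-\Gamma_1a-\tfrac G{\sqrt N}(y'+z'+2Z')-\beta\big)&&\text{(trigger)}.
\end{align*}
The last block has no triggers. The first block is modified so that it starts by itself. Its clocks range over $[0,\hat Z]$ with $\hat Z=Ze^{r_1}$, we use $y_0=\hat Z-Z$, and every $f_i$ receives the extra term $-G\hat Z(y+z)$.

\begin{lemma}\label{valid}
For large $m$, the instance satisfies \eqref{ass} and \eqref{rsi}, and $0<D\le2G\hat Z^2$.
\end{lemma}
\begin{proof}
All terms except $-\frac12\|b\|^2$ are convex. The function $f_1$ is $(4\lambda+1)$-smooth, and the other components are $\O(m\Gamma^2)$-smooth. So \eqref{ass} follows from \eqref{sizes}.

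We split the contribution of a block to $f$ into three parts. The first consists of $\frac12Pa-\frac12\|b\|^2$, the recorders and the barriers. On $X$, the inner product of its gradient with $(a,b)$ is
\[
\tfrac12Pa-\|b\|^2+\textstyle\sum_i\big[\frac12(b_i-Ka)^2+(|b_i|-\Gamma a)_+^2\big]\ge\tfrac12Pa+\tfrac12\|b\|^2-3\Gamma a\|b\|_1\ge\tfrac12(a^2+\|b\|^2),
\]
where we used $\Gamma\sqrt m\,S=o(P)$.

The second part consists of $\frac12Pa$, the terms in $y$ and $z$ alone, and the bumper. It is convex, $1$-strongly convex in $(y,z)$, and increasing in $a$, because $2\lambda w/m=6S/\sigma<P/2$. Let $(0,y^*,z^*)$ be its feasible minimizer. Then $y^*=z^*=0$ in every block but the first.

These values, together with $b=0$, define a point $x^*$. The triggers, which form the third part, are convex and nonnegative and vanish at $x^*$. Adding the three parts gives \eqref{rsi}, and so $x^*$ minimizes $f$. Finally, $f(0)=0$, $x^*\ne0$ and $f(x^*)\ge-2G\hat Z^2$.
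\end{proof}

\subsection{Divergence analysis for RapGrad}\label{sec:div}
We first isolate the randomness that we need. The rest of the analysis is deterministic.

Let $I$ be an interval of at most $T/h$ steps. A step of $I$ is \emph{exposed} if index $1$ was drawn at one of the $N$ preceding steps of $I$. We call $I$ \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] In any $q$ consecutive steps of $I$, the number of draws of each index is within $\sigma^{-2/3}$ of $q/m$.
\item[(R2)] The indices drawn at exposed steps are distinct and different from $1$.
\end{itemize}
Under (R1) there are at most $n_0:=2TN/\sigma$ exposed steps, and $n_0^2/m=o(m^{-\gamma/2})$ by \eqref{sizes}. Moreover, if an index is drawn $p$ times in a subinterval of duration $r$, then
\begin{equation}\label{kernel}
(1-\sigma)^p=e^{-r}\big(1+\O(\sigma^{1/3})\big).
\end{equation}

\begin{lemma}\label{reg}
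For large $m$, a given interval is regular with probability at least $1-m^{-\gamma/2}$.
\end{lemma}
\begin{proof}
By Bernstein's inequality, each of the polynomially many conditions in (R1) fails with probability at most $2\exp(-\Omega(\sigma^{-1/3}/T))$. Whether a step is exposed is determined by the earlier draws. Hence each of the first $n_0$ exposed steps violates (R2) with probability at most $n_0/m$. A union bound completes the proof.
\end{proof}

A bumper, barrier or trigger is \emph{off} if its arguments are nonpositive at the stored point of its component. A \emph{strike} is a step at which the sum of the two derivatives $\rho_w'$ in the bumper, evaluated at $u_1$, increases by at least $w/2$. We write $a^t=x^t[a]$ and $\tilde a^t=\tilde x^t[a]$, and similarly for the other variables.

The next lemma describes the pulses and the marks. It uses nothing about the clocks except their ranges, so it holds whatever the other blocks do. Its proof is in Appendix~\ref{appA}.

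\begin{lemma}\label{marks}
Let $I$ be regular, and suppose that the bumper of a block is off at all steps before $I$. Then the following statements hold throughout $I$.

{\rm(a)} If $i_t\ne1$, then $a^t=(a^{t-1}-d_t)_+$ with $2S/N\le d_t\le6S/N$. If $t$ is a strike, then $a^t=S$.

{\rm(b)} We have $u_1[a]=0$. Each $i\ge2$ is drawn at most once with $\tilde a^t\ne0$. If this happens at time $r_0$, we say that $i$ receives the mark $A=\sigma\tilde a^t$. At later times $r$,
\[
u_i[a]=\big(1+\O(\sigma^{1/3})\big)A(r),\qquad\text{where } A(r):=Ae^{r_0-r}.
\]

{\rm(c)} The trigger of $i$ is off unless $i$ received a positive mark at an earlier step. Each later draw of $i$ changes the argument of its trigger by $\O(\sigma H^2\beta)$.

{\rm(d)} Suppose that $A>0$. Let $(\xi,v)$ vanish up to time $r_0$ and thereafter solve
\begin{equation}\label{ode}
\dot\xi(r)=3\xi(\theta\lfloor r/\theta\rfloor)-\xi(r)-\tfrac32v(r)+\tfrac12KA(r),\qquad\dot v(r)=\xi(r)-v(r).
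\end{equation}
Then $b_i^t=\xi(th)+o(\beta)$ and $u_i^t[b_i]=v(th)+o(\beta)$, up to and including the first step at which the trigger of $i$ is on. For one further unit of time, both errors are $\O(\beta)$.
\end{lemma}

By (a), the $n_1:=\lfloor N/20\rfloor$ steps after a strike create $n_1$ marks with
\begin{equation}\label{primary}
\beta/2\le KA\le2\beta .
\end{equation}
These steps take time $o(1)$. We now solve \eqref{ode} for long stages.

\begin{lemma}\label{linear}
In the setting of Theorem~{\rm\ref{main}(a)}, let $A>0$, $r_0\ge T_j-\theta$ and $Q=KA(T_j)/(2\omega)$. Then $\Gamma_1A(r)=\Lambda^JQe^{r_{j+1}-r}$, and for $r_0\le r\le T_{j+1}$,
\begin{equation}\label{ratio}
\frac{v(r)}{\Gamma_1A(r)}=\O_J(e^{-\theta})+
\begin{cases}e^{r-r_{j+1}}\sin\omega(T_j-r_0)&\text{if } r_0\le T_j\text{ and } r\ge T_{j+1}-\theta,\\0&\text{otherwise.}\end{cases}
\end{equation}
If $r_0\le T_j$, then also
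\begin{equation}\label{centers}
\xi(T_j+l\theta)=Q\big[\Lambda^l\sin\omega(T_j-r_0)+\O_J(e^{-\theta})\big],\qquad l=0,\ldots,J .
\end{equation}
\end{lemma}
\begin{proof}
The first identity follows from the definitions. On a stage with center $\bar\xi$, equation \eqref{ode} says that the vector
\begin{equation}\label{rot}
\big(\xi-\Lambda\bar\xi,\ \omega(v-\tfrac13KA(r)-\Lambda\bar\xi)\big)
\end{equation}
rotates counterclockwise at angular speed $\omega$ and decays like $e^{-r}$.

Let $\bar r\ge T_j$ be the end of the stage containing $r_0$. On that stage $\bar\xi=0$, so
\[
\xi(r)=\tfrac{K}{2\omega}A(r)\sin\omega(r-r_0),\qquad v(r)=\tfrac K3A(r)\big(1-\cos\omega(r-r_0)\big).
\]
By induction on $l=1,\ldots,J$, on the $l$-th subsequent stage both $\xi(r)$ and $v(r)$ equal
\[
\Lambda^l\xi(\bar r)+\O_J\big(KA(\bar r)\,e^{\bar r+(l-1)\theta-r}\big).
\]
With $\bar r=T_j$, this gives \eqref{centers} and the first case of \eqref{ratio}. In general it shows that the ratio is $\O_J(e^{(r-\bar r)_+-J\theta})$. In the second case we have $(r-\bar r)_+\le(J-1)\theta$.
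\end{proof}

The sine in \eqref{ratio} is maximal at $r_0=r_j$. So no mark can switch on its trigger appreciably before $r_{j+1}$, and small errors in $r_0$ have only a second-order effect. This is what keeps the blocks synchronized with the stages.

Call block $j$ \emph{on time} if its bumper is off before time $r_j-\eta$ and it has a strike at some time in $[r_j-\eta,r_j+\eta]$. The second clock ensures that a grazing first contact with the bumper still leads to a strike.

\begin{lemma}\label{strike}
Let the bumper first be on at step $t$ of a regular interval $I$, and let $t^+\in I$ be the next draw of index $1$. If $t$ is not a strike, then the $z$-term of the bumper is off before step $t^+$. If in addition $\tilde z^{t^+}\ge y_0+Z/20$, then $t^+$ is a strike.
\end{lemma}
\begin{proof}
Before step $t$ the two clocks obey the same recursion, so $u_1^t[y]=u_1^t[z]>y_0$. Also $u_1[a]=0$ by Lemma~\ref{marks}. If $t$ is not a strike, this common value is less than $y_0+w/2$, which gives the first claim. Under the additional assumption, $u_1^{t^+}[z]\ge y_0+\sigma Z/20\ge y_0+2w$. The sum of the two derivatives then rises from less than $w/2$ to at least $w$.
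\end{proof}

By (R1), the steps $t$ and $t^+$ are only time $o(1)$ apart.

Next we record how a clock moves. As long as its own bumper term has been off, its increment before projection is
\begin{equation}\label{clock}
hY^{t-1}+\sigma(Y^t-Y^{t-1})+e_t,\qquad |e_t|\le8h\times(\text{length of its range}).
\end{equation}
In the first block $Y^t=G\hat Z$. In block $j+1$, $Y^t\ge0$ is $G/\sqrt N$ times the sum of the derivatives $\rho_\beta'$ of the triggers of block $j$, evaluated at the stored points. The term $e_t$ collects the quadratic and proximal terms. Its bound holds because a clock with range $[0,Z]$ has stored values in $[-Z,2Z]$.

\begin{lemma}\label{first}
Let the steps up to time $r_1+1$ lie in a regular interval that starts at step $1$. If $G$ is large in terms of $\eta$ and $m$ is large, then the first block is on time.
\end{lemma}
\begin{proof}
By \eqref{clock}, both clocks rise to $\hat Z$ within time $2/G$. Each stays there until its bumper term is on. By (R1) and \eqref{kernel}, until the first contact we have
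\[
\hat Z-u_1[y]=\hat Ze^{-r}\big(1+\O(1/G)+o(1)\big)
\]
at time $r$. The contact therefore occurs at time $r_1+\O(1/G)+o(1)$. Lemma~\ref{strike} applies because $\hat Z=y_0+Z$.
\end{proof}

Let $I_j$ be the set of steps with times in $(T_j-\theta,T_{j+1}]$. The following lemma is the inductive step.

\begin{lemma}\label{next}
Let $\eta=10^{-4}$. There are absolute constants $G$, $J$ and $\theta_1$ such that the following holds for $\theta\ge\theta_1$ and large $m$. If block $j$ is on time and $I_j$ is regular, then its triggers are off before time $r_{j+1}-\eta$. If $I_{j+1}$ is also regular, then block $j+1$ is on time.
\end{lemma}
\begin{proof}
Fix $G\ge10^7/\eta$, large enough for Lemma~\ref{first}.

\emph{No trigger is early.} For $r\le r_{j+1}-\eta$, the ratio \eqref{ratio} is less than $1$ if $\theta_1$ is large. By Lemma~\ref{marks}, the argument of the trigger of every positively marked index is then at most $-\beta+o(\beta)$. So all triggers are off, and block $j+1$ stays at zero. Let $W$ be the set of steps with times in $[r_{j+1}-\eta,r_{j+1}+\eta]$.

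\emph{Many triggers saturate.} Consider the $n_1$ marks \eqref{primary} that follow the on-time strike. They satisfy $|r_0-r_j|\le\eta+o(1)$, and hence
\begin{equation}\label{good}
\sin\omega(T_j-r_0)\ge1-\eta^2,\qquad Q\ge\beta/20 .
\end{equation}
For $r_{j+1}+\eta/4\le r\le r_{j+1}+\eta$ and large $\theta_1$, Lemma~\ref{linear} gives
\[
v(r)-\Gamma_1A(r)\ge\Lambda^JQ\big(1-\eta^2-e^{-\eta/4}-\O_J(e^{-\theta})\big)\ge\Lambda^J\eta\beta/160 .
\]
By Lemma~\ref{marks}, the argument of the trigger differs from the left side by $\O(G\beta)$. For large $J$ it is therefore at least $\beta$. Thus $Y^t\ge n_1G\beta/\sqrt N\ge GS/21$ at these times.

\emph{The next clocks hardly move backward.} At most $n_0$ indices are marked, and each is drawn $\O(\sigma^{-2/3})$ times in $m$ consecutive steps. By Lemma~\ref{marks}(c), the variation of $\sigma Y^t$ over $m$ steps is at most
\[
\sigma\,\tfrac{G}{\sqrt N}\,n_0\cdot\O(\sigma^{1/3}H^2\beta)=\O(GTH^2\sigma^{1/3}S)=o(S).
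\]
Since $Y\ge0$ and $\sigma=mh$, it follows that for $q<t$ in $W$,
\[
h\textstyle\sum_{p=q}^{t-1}Y^p+\sigma(Y^t-Y^q)\ge h\sum_{p=q+m}^{t-1}Y^p-o(S).
\]
The terms $e_t$ in \eqref{clock} total at most $(16\eta+o(1))Z'$ over $W$. So the increments \eqref{clock} over steps $q+1,\ldots,t$ sum to at least $h\sum_{p=q+m}^{t-1}Y^p-Z'/400$.

Projection lowers a clock only when it places it at $Z'$. Hence, within $W$ and while its bumper term is off, each clock of block $j+1$ has the following two properties.
\begin{itemize}
\item[(i)] It is never more than $Z'/400$ below an earlier value.
\item[(ii)] From time $r_{j+1}+\eta/2$ on, it is at least $Z'-Z'/400$.
\end{itemize}
For (ii) we used $(\eta/5)GS/21\ge Z'$. In addition, a single step moves such a clock by $o(S)$, because $hY^t\le2GTS/m$. Extrapolation is therefore negligible.

\emph{The contact is fast.} Suppose that the bumper of block $j+1$ stays off until time $r_{j+1}+0.9\eta$. Then (ii) and \eqref{kernel} give
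\[
u_1[y']\ge0.99Z'(1-e^{-0.4\eta})-o(S)>\eta Z'/4=y_0',
\]
a contradiction. So the first contact occurs by that time, after at most $2\eta/\sigma$ draws of index $1$ in $W$. Each draw has weight at most $\sigma$ in $u_1[y']$. Hence $\tilde z'=\tilde y'\ge Z'/8$ at one of them. If the first contact is not a strike, then (i) gives $\tilde z'\ge Z'/9\ge y_0'+Z'/20$ at the next draw of index $1$. Lemma~\ref{strike} completes the proof.
\end{proof}

We can now prove the main results.

\vspace{.05in}
\noindent{\bf Proof of Theorem~\ref{main}(a).}
Take the constants of Lemma~\ref{next}, let $c\le c_1/(J+1)$, and use $\lceil k/J\rceil$ blocks. Fix $\ell\le k$ and let $j=\lceil\ell/J\rceil$. Then $\ell\theta=T_j+l\theta$ for some $0\le l<J$.

Suppose that $I_1,\ldots,I_j$ are regular. By Lemmas~\ref{first} and~\ref{next}, block $j$ is on time, and its triggers, if it has any, are off up to time $\ell\theta$. By Lemma~\ref{marks}(d), \eqref{centers} and \eqref{good}, at least $n_1$ of its coordinates $b_i$ are then at least $\beta/25$. These coordinates of $x^*$ vanish, so
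\[
\|\bx^\ell-x^*\|^2\ge n_1\beta^2/625=\Omega(4^j)=\Omega(4^je^{-2\theta}D),
\]
where we used Lemma~\ref{valid}.

Let $p=m^{-\gamma/2}$. By Lemma~\ref{reg}, all the intervals are regular with probability at least $1-kp$. Each $I_j$ overlaps only its two neighbors, and $p\le2p(1-2p)^2$. The Lov\'asz local lemma \cite[Lemma 5.1.1]{AS} therefore shows that $I_1,\ldots,I_j$ are all regular with probability at least $(1-2p)^j\ge2^{-j}$. Thus $\Eb\|\bx^\ell-x^*\|^2=\Omega(2^{\ell/J}e^{-2\theta}D)$, which is \eqref{diverge}.
\endproof

\vspace{.05in}
\noindent{\bf Proof of Theorem~\ref{main}(b).}
Use one block, and suppose that the steps up to time $T$ form a regular interval. In the variables $\zeta=(\xi,\,v-KA(r)/3)$, system \eqref{ode} is homogeneous after time $r_0$, and $\zeta(r_0)=-\frac13KA\,(0,1)$. Let $M$ be its transition matrix over one stage. By \eqref{rot},
\[
\mathrm{Id}-M=(\mathrm{Id}-E)\begin{pmatrix}1-\Lambda&0\\-\Lambda&1\end{pmatrix},
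\]
where $E$ has eigenvalues $e^{(-1\pm\mathrm i\omega)\theta}$. Hence $\|\mathrm{Id}-M\|=\O(\theta)$ and $\det(\mathrm{Id}-M)\le-(1-e^{-\theta})^2/5$. Since $\theta\le\theta_1$, it follows that $M$ has a real eigenvalue $1+\Omega(\theta)$. Let $\psi$ be a corresponding unit left eigenvector.

Fix a stage end $\bar r\in[2,2+\theta_1]$. If $r_0=\bar r-\varrho$ with $\varrho>0$ small, then, uniformly in $\theta$,
\[
\zeta(\bar r)=-\tfrac13KA\,\big(-\tfrac32\varrho+\O(\varrho^2),\ 1+\O(\varrho)\big).
\]
For a small absolute constant $\varrho_0$, the vectors in parentheses for $\varrho=\varrho_0$ and $\varrho=2\varrho_0$ have determinant bounded away from zero. So one of these two choices gives $|\la\psi,\zeta(\bar r)\ra|=\Omega(KA)$. Let $r_1$ be the corresponding value of $r_0$.

Changing $r_0$ by at most $2\eta$ changes $\zeta(\bar r)$ by $\O(\eta KA)$. We choose the absolute constant $\eta$ so small that the lower bound persists, and then choose $G$ by Lemma~\ref{first}. The block is on time, and $D=\O(1)$.

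Each of the $n_1$ marks \eqref{primary} now satisfies $\|\zeta(T')\|\ge e^{\Omega(T)}\beta$ at the last stage end $T'\le T$. Regard the center in \eqref{ode} as an input to a stable linear system. Variation of constants and the Cauchy--Schwarz inequality give
\[
\|\zeta(T')\|^2=\O\big(\beta^2+\theta\textstyle\sum_{\ell\theta\le T}\xi(\ell\theta)^2\big).
\]
We apply Lemma~\ref{marks}(d) and sum over the marks to obtain
\[
\theta\textstyle\sum_{1\le\ell\le T/\theta}\|\bx^\ell-x^*\|^2\ge e^{\Omega(T)}n_1\beta^2\ge m^cD
\]
for small $c$ and large $m$. Lemma~\ref{reg} gives the probability.
\endproof

\vspace{.05in}
\noindent{\bf Proof of Corollary~\ref{cor}.}
By \eqref{dist}, every instance that satisfies \eqref{rsi} and is scaled to have gap $D$ obeys
\[
10k\theta\epsilon\ge\theta\textstyle\sum_{\ell=1}^k\Eb\|\bx^\ell-x^*\|^2 .
\]
We claim that some instance makes the right side at least $cD\log m$. If $\theta\le\theta_1$, this follows from Theorem~\ref{main}(b). If $\theta_1\le\theta\le c\log m$, then $k\ge\log^2m$, and it follows from \eqref{diverge}. If $\theta\ge c\log m$, take $f_i(x)=x^2/2$ on $\R$ and $\bx^0=\sqrt{2D}$. Then $x_*^1=\frac34\bx^0$, and Lemma~\ref{contract} below gives $\Eb|\bx^1-x_*^1|^2\le6e^{-\theta}D$. Hence $\Eb|\bx^1|^2\ge D$ for large $m$, which proves the claim.

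It remains to note that $ks=k\theta/h$, $1/h\ge\sqrt{m\kappa}$ and $\log m\ge\frac12\log\kappa$.
\endproof

\section{Problems that admit short inner loops}\label{sec:pos}
The instances above rely on two features. Different components store different points, and the curvature of a component changes sharply between those points. In this section we show that the logarithm disappears if either feature is absent.

\subsection{The result}
Let $V_i(x,y)=\phi_i(x)-\phi_i(y)-\la\nabla\phi_i(y),x-y\ra$. For $\chi\ge1$, consider the condition that there are positive definite matrices $M_i$ with
\begin{equation}\label{stable}
\tfrac12\la M_i(x-y),x-y\ra\le V_i(x,y)\le\tfrac\chi2\la M_i(x-y),x-y\ra\qquad\forall x,y\in\R^n,\ i\in[m].
\end{equation}

\begin{theorem}\label{pos}
There is an absolute constant $C$ with the following property. Let \eqref{ass} hold. Suppose either that \eqref{stable} holds and $\theta\ge C+\log\chi$, or that $m=1$ and $\theta\ge C$. Then
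\[
\Eb\big[d(\nabla f(x_*^{\hat\ell}),-N_X(x_*^{\hat\ell}))^2\big]\le\frac{12\mu D}k,\qquad\Eb\|\bx^{\hat\ell}-x_*^{\hat\ell}\|^2\le\frac D{\mu k}.
\]
\end{theorem}

Condition \eqref{stable} always holds with $\chi=\kappa+2$. This recovers the logarithmic inner loop of \cite{LY}, and Theorem~\ref{main} shows that its order is right under \eqref{range}.

For quadratic components we have $\chi=1$. Suppose more generally that each $f_i$ is a convex quadratic plus a $\mu$-weakly convex penalty with an $L_p$-Lipschitz gradient, as in the experiments of \cite{LY}. Then we may take $\chi=2+L_p/\mu$, whatever the data.

\begin{remark}
{\rm Even for quadratics, $\theta$ cannot be arbitrarily small. Let $f_i(x)=x^2/2$ on $\R$. The means of $x^t$ and of $\frac1m\sum_iu_i^t$ obey a linear recursion. As $\theta,\sigma\to0$, its transition matrix over any fixed time converges to the flow of $\dot x=2x-3u$, $\dot u=x-u$. This system has eigenvalues $(1\pm\mathrm i\sqrt3)/2$. Hence RapGrad diverges in mean square from any $\bx^0\ne0$ once $\theta$ and $\sigma$ are below an absolute constant.}
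\end{remark}

\subsection{Convergence analysis for RapGrad}
In this subsection and Appendix~\ref{appB}, $z$ denotes the solution of the subproblem with center $\bx$. Let $\phi=\frac1m\sum_i\phi_i$ and $\nu(x)=\la\nabla\phi(z)+z-3\bx,x-z\ra$, which is nonnegative on $X$. Define
\[
B=\tfrac1m\textstyle\sum_iV_i(u_i,z),\qquad\mathcal P=\tfrac12\|x-z\|^2+B .
\]
Under the first hypothesis of Theorem~\ref{pos}, set $\mathcal Q=\mathcal P$. Under the second, set $\mathcal Q=\mathcal P+\nu(u_1)$.

The following lemma is a form of the analysis of Lan and Zhou \cite{LZ} that keeps the Bregman distances on both sides. We prove it in Appendix~\ref{appB}.

\begin{lemma}\label{contract}
Let $s\ge2$, and let $\mathcal Q^0$ and $\mathcal Q^s$ be the values of $\mathcal Q$ at the start and the end of a stage. Conditionally on the past, $\Eb\mathcal Q^s\le3e^{-\theta}\mathcal Q^0$. In the first stage $\mathcal Q^0\le D$. If $m=1$, then $u_1\in X$ at the end of every stage.
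\end{lemma}

\vspace{.05in}
\noindent{\bf Proof of Theorem~\ref{pos}.}
We first bound the effect of moving the center from $\bx$ to $\bx'$. Let $z'$ and $\mathcal Q'$ refer to the new center. The two optimality conditions give
\[
\|z-z'\|^2\le\la\nabla\phi(z)-\nabla\phi(z'),z-z'\ra\le3\la\bx-\bx',z-z'\ra-\|z-z'\|^2 .
\]
Hence $\|z-z'\|\le\frac32\|\bx-\bx'\|$ and $\frac1m\sum_iV_i(z,z')\le\frac92\|\bx-\bx'\|^2$.

Under \eqref{stable} we have $V_i(u_i,z')\le2\chi[V_i(u_i,z)+V_i(z,z')]$. Therefore
\begin{equation}\label{switch}
\mathcal Q'\le\O(\chi)\big(\mathcal Q+\|\bx-\bx'\|^2\big).
\end{equation}
For $m=1$, put $p=3\bx-z$ and $p'=3\bx'-z'$. Then $B+\nu(u_1)=\phi(u_1)-\phi(z)-\la p,u_1-z\ra$. Since $\phi(z')\ge\phi(z)+\la p,z'-z\ra$, moving the center raises this quantity by at most $\la p-p',u_1-z'\ra$. Also $\|u_1-z\|^2\le2B$. So \eqref{switch} holds in this case too, with $\chi=1$.

Let $Q_\ell$ be the expectation of $\mathcal Q$ at the end of stage $\ell$, and let $R_\ell=\Eb\|x_*^\ell-\bx^{\ell-1}\|^2$. Then $\Eb\|\bx^\ell-\bx^{\ell-1}\|^2\le4Q_\ell+2R_\ell$. For large $C$, Lemma~\ref{contract} and \eqref{switch} give $Q_1\le D/8$ and $Q_{\ell+1}\le(Q_\ell+R_\ell)/8$. Summing over $\ell\le k$, we obtain
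\[
\textstyle\sum_\ell Q_\ell\le\frac17\big(D+\sum_\ell R_\ell\big).
\]
As in \cite{LY}, we compare $x_*^\ell$ with $x_*^{\ell-1}$ in the $\ell$-th subproblem, taking $x_*^0=\bx^0$. This gives
\[
\tfrac32\textstyle\sum_\ell R_\ell\le D+3\sum_\ell Q_\ell .
\]
Thus $\sum_\ell R_\ell\le4D/3$ and $\sum_\ell Q_\ell\le D/3$. The theorem follows, since the stationarity residual at $x_*^\ell$ is at most $3\|x_*^\ell-\bx^{\ell-1}\|$.
\endproof

\section{Concluding remarks}\label{sec:end}
For large $m$ and under \eqref{range}, the logarithmic length of the inner loop of RapGrad is needed in the worst case. A warm-started inner solver that contracts its own potential by a large constant factor can still produce a divergent proximal-point method. The step that fails is \eqref{switch}, where the potential is transferred to a center that depends on the sampling noise.

Our examples are asymptotic, with very large constants, and they do not indicate that early termination is unsafe on typical data. They also use constraints in an essential way. We do not know whether the logarithm is necessary when $X=\R^n$, or for $m\ge2$ outside the range \eqref{range}. It would also be useful to know whether a different update of the center removes the logarithm while keeping the table and the single full gradient.

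\appendix
\section{Proof of Lemma \ref{marks}}\label{appA}
The stored values of $y'$ and $z'$ always lie in $[-Z',2Z']$. So the quantity $\frac G{\sqrt N}(y'+z'+2Z')$ in a trigger is nonnegative and $\O(G\beta)$. It follows that all $a$- and $b$-coordinates of the block vanish as long as its bumper has been off.

We prove (a)--(c) by induction on the step $t$. We show at the same time that the $\ell_1$-constraint is inactive.

\emph{Part (b).} By (R2) and by (a) at earlier steps, $a$ returns to zero within $\lceil N/2\rceil$ steps after each draw of index $1$. It stays there until the next such draw. Thus $\tilde a^t=0$ at unexposed steps, and always $-6S/N\le\tilde a^t\le2S$. Now (b) follows from (R2) and \eqref{kernel}. At most $n_0<\sqrt m$ indices are marked, and every mark satisfies
\[
-6\beta/N\le KA\le2\beta .
\]

\emph{Part (c).} Until $i$ is marked, all $b_i$-coordinates vanish. Suppose that it has the mark $A$. Summing the updates shows that the value of $b_i^t$ before projection is
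\begin{equation}\label{sum}
b_i^t=h\textstyle\sum_{q}\big(3\bx^{\lceil q/s\rceil-1}[b_i]-b_i^{q-1}-g^{q-1}[b_i]\big)-\sigma g^t[b_i],
\end{equation}
where $q$ runs from the marking step to $t$. Here
\begin{equation}\label{gb}
g[b_i]=\tfrac1m\textstyle\sum_{l}u_l[b_i]+\tfrac12\big(u_i[b_i]-Ku_i[a]\big)+F,
\end{equation}
and $F$ is the contribution of the barrier and the trigger of $i$. We have $|F|\le3|u_i[b_i]|+3\Gamma(-A)_+$ and $|u_l^t[b_i]|\le3\max_{q<t}|b_i^q|$.

Gronwall's inequality now bounds $|b_i^t|$ by $e^{\O(T)}(K|A|+\Gamma(-A)_+)$. Hence the $b_i$-coordinates of $x^t$, $\tilde x^t$ and all $u_l^t$ are bounded in absolute value by
\begin{equation}\label{apriori}
HKA\le2H\beta\quad\text{if } A>0,\qquad\qquad H\Gamma|A|\le6H^3\beta/N\quad\text{if } A<0 .
\end{equation}
Both bounds are less than $S$, so the $\ell_1$-constraint is inactive.

If $A<0$, the argument of the trigger is at most $-\beta+o(\beta)$. If $A>0$, it is negative at the marking step, where $u_i[b_i]=0$. At later draws of a marked index we have $\tilde a^t=0$. By \eqref{apriori}, the arguments of its recorder, barrier and trigger then change by $\O(\sigma H^2\beta)$. This proves (c).

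For $A>0$ we also have $u_i[a]\ge A/H$, and therefore
\begin{equation}\label{hidden}
\Gamma u_i[a]\ge HKA\ge|u_i[b_i]| .
\end{equation}
Thus a positive mark keeps the barrier off throughout $I$.

\emph{Part (a).} Write $g[a]=P+\hat g$, and recall that $hP=4S/N$. The bumper contributes $\O(S/\sigma)$ to $\hat g$, the term $\|\cdot\|^2$ contributes $\O(S)$, and each marked index contributes $\O(\Gamma S)$. So
\[
h\big|3\bx^{\ell-1}[a]-a^{t-1}-\hat g^{t-1}\big|=\O(h\sqrt m\,S/\sigma)=\O(S/\sqrt m)=o(S/N).
\]
It remains to estimate $\sigma(\hat g^t-\hat g^{t-1})$. The term $\|\cdot\|^2$ contributes $\O(\sigma hS)$. For the remaining terms there are four cases.
\begin{itemize}
\item If $i_t\ge2$ is unmarked and remains so, they contribute nothing.
\item If $i_t$ was marked earlier, they contribute $\O(\sigma\Gamma\cdot\sigma H^2\beta)=o(S/N)$.
\item If $i_t$ is marked at this step, the recorder contributes $\frac12\sigma^2K^2\tilde a^t=\tilde a^t/(2N)$, which is at most $S/N$ in absolute value. The trigger is off. The barrier is off if $\tilde a^t>0$, and otherwise contributes $\O(\sigma^2\Gamma^2S/N)=o(S/N)$.
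\item If $i_t=1$ and the step is a strike, the bumper raises the unprojected value of $a^t$ by at least $h\lambda w/2=3S/2$.
\end{itemize}
The first three cases give $2S/N\le d_t\le6S/N$, and the last gives $a^t=S$. This completes the induction.

\emph{Part (d).} By \eqref{hidden}, the term $F$ in \eqref{gb} comes from the trigger alone, so $0\le F\le\beta$. By (R1), \eqref{sum} and \eqref{apriori}, the sequences $b_i^t$ and $\tilde b_i^t$ have total variation $\O(TH^2\beta)$ on $I$.

For each $l$ we have $u_l^t[b_i]=\sum_{q\le t}(w_q-w_{q-1})\tilde b_i^q$. Here $w_q$ is $1-\sigma$ raised to the number of draws of $l$ in steps $q+1,\ldots,t$. By \eqref{kernel}, $w_q=e^{-h(t-q)}+\O(\sigma^{1/3})$. Summation by parts therefore gives
\[
u_l^t[b_i]=\int_{r_0}^{th}e^{r-th}\,b_i^{\lfloor r/h\rfloor}\,dr+\O(\sigma^{1/3}TH^2\beta).
\]
Insert this and (b) into \eqref{sum} and \eqref{gb}. Up to and including the first step with $F\ne0$, the step function $r\mapsto b_i^{\lfloor r/h\rfloor}$ satisfies the integral form of \eqref{ode} with a residual $\O(\sigma^{1/3}T^2H^2\beta)$. By Gronwall's inequality, both errors are at most
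\[
e^{\O(T)}\sigma^{1/3}H^2\beta\le H^3\beta/N=o(\beta).
\]
During one further unit of time, $F$ adds $\O(\beta)$ to the residual. Gronwall's inequality on that unit interval gives errors $\O(\beta)$.
\endproof

\section{Proof of Lemma \ref{contract}}\label{appB}
Number the steps of the stage $1,\ldots,s$. Let $v^t=x^t-x^{t-1}$ with $v^0=0$, and put
\[
e^t=g^t-\nabla\phi(z),\qquad\Delta^t=m(g^t-g^{t-1}),\qquad\tilde e^t=e^{t-1}+\Delta^t=e^t+(1-\tfrac1m)\Delta^t .
\]
The optimality condition of the projection, tested at $z$, gives
\begin{equation}\label{primal}
\tfrac12\|x^t-z\|^2+\tfrac\alpha2\|v^t\|^2+h\nu(x^t)+h\la\tilde e^t,x^t-z\ra\le\tfrac\alpha2\|x^{t-1}-z\|^2 .
\end{equation}

Let $\tau=1/\sigma-1$ and $\hat L=L+2$, so that $\tau=4h\hat L$ by \eqref{par}. Put $\hat u_i=(1-\sigma)u_i^{t-1}+\sigma\tilde x^t$. Then $\tilde x^t-z=\hat u_i-z+\tau(\hat u_i-u_i^{t-1})$. Since $\phi_i$ is convex and $\hat L$-smooth on $\R^n$,
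\[
\la\nabla\phi_i(\hat u_i)-\nabla\phi_i(z),\tilde x^t-z\ra\ge(1+\tau)V_i(\hat u_i,z)-\tau V_i(u_i^{t-1},z)+\tfrac\tau{2\hat L}\|\nabla\phi_i(\hat u_i)-\nabla\phi_i(u_i^{t-1})\|^2 .
\]
We average over $i$ and multiply by $h$. With $\Eb$ denoting the expectation over $i_t$, this yields
\begin{equation}\label{dual}
\Eb\big[B^t+2h^2\|\Delta^t\|^2-h\la\tilde e^t,\tilde x^t-z\ra\big]\le\alpha B^{t-1}.
\end{equation}

Since $x^t-\tilde x^t=v^t-\alpha v^{t-1}$, we have
\[
\la\tilde e^t,x^t-\tilde x^t\ra=\la e^t,v^t\ra-\alpha\la e^{t-1},v^{t-1}\ra+\la\Delta^t,(1-\tfrac1m)v^t-\alpha v^{t-1}\ra .
\]
By Young's inequality and $(1-1/m)^2\le\alpha$, the last term multiplied by $h$ is at least
\[
-2h^2\|\Delta^t\|^2-\tfrac\alpha4\|v^t\|^2-\tfrac{\alpha^2}4\|v^{t-1}\|^2 .
\]
Define $\mathcal W^t=\mathcal P^t+h\la e^t,v^t\ra+\frac\alpha4\|v^t\|^2$. Adding \eqref{primal} and \eqref{dual} gives $\Eb[\mathcal W^t+h\nu(x^t)]\le\alpha\mathcal W^{t-1}$.

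Moreover, $\|e^t\|^2\le2\hat LB^t$ and $2\hat Lh^2=h\tau/2\le\alpha/2$. Hence $\mathcal W^t\ge\mathcal P^t-h^2\|e^t\|^2/\alpha\ge\mathcal P^t/2$. Over the whole stage we obtain
\begin{equation}\label{stage}
\Eb\big[\tfrac12\mathcal P^s+h\textstyle\sum_{t=1}^s\alpha^{s-t}\nu(x^t)\big]\le\alpha^s\mathcal P^0 .
\end{equation}
As $\alpha^s\le e^{-\theta}$, this proves the contraction when $\mathcal Q=\mathcal P$.

If $m=1$, then $\sigma=h\le1/2$, and unrolling the update gives
\[
u_1^s=\alpha^su_1^0+h\textstyle\sum_{t=1}^{s-2}\alpha^{s-t}x^t+h(1+\alpha)x^{s-1}.
\]
This is a convex combination. So $u_1^s\in X$ and $\nu(u_1^s)\le\alpha^s\nu(u_1^0)+3h\sum_t\alpha^{s-t}\nu(x^t)$. Together with \eqref{stage}, this proves the contraction for $\mathcal Q=\mathcal P+\nu(u_1)$.

Finally, in the first stage $\mathcal Q^0\le\mathcal P^0+\nu(\bx^0)=f(\bx^0)-f(z)-\frac32\|z-\bx^0\|^2\le D$.
\endproof

\end{document}
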